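# Splitting Concave Potentials into Stable Population Games: An Exact Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed optimization methods, including those based on population dynamics, divide a concave objective into concave sub-problems. However, a concave sum of local terms need not have concave terms. For quadratic objectives, the chordal decomposition theorem determines when the terms can be rearranged so that they become concave. This paper solves the nonlinear problem for every connected family of cliques and every system of linear coupling constraints that fixes no variable. The cliques are grouped into blocks, which cannot be separated across an interface of one scalar. Every concave sum of clique terms splits into concave block potentials, and nothing finer is possible. Each block of dimension $n\ge2$ carries a smooth concave potential that is neither a sum nor a limit of sums of concave functions of fewer than $n$ linear combinations of the variables. Without coupling constraints, the blocks are the biconnected components of the graph. With a social mass constraint and at least three strategies, the whole society is one block. Two further results concern twice continuously differentiable potentials on a box. If the box is compact and cliques share at most one node, a given potential splits over the cliques exactly when all finite replicas of the society have concave potentials. On planar graphs of bounded degree, strongly concave potentials with condition number $\kappa$ split over balls of radius $O(\kappa)$.

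*Key words:* Distributed optimization, stable games, convex decomposition, chordal graphs, large-scale systems

## 1 Introduction

The objective of a network control problem is usually a sum of terms, each involving a few neighboring variables. Consensus and splitting methods take advantage of this structure, and their standard guarantees require every term to be concave [3,13]. Concavity of the total is a weaker property. If a concave total can be rewritten with concave terms, each local decision maker faces a concave problem, and the total stays concave when terms are removed or reweighted. It is therefore important to know which networks allow such a rewriting, and how large the sub-problems must be.

The question arises directly in the method of Barreiro-Gomez, Quijano and Ocampo-Martinez [2]. There, a society is covered by cliques, each clique plays a population game, and mass is exchanged through intersection nodes. The Lyapunov argument uses the stability, in the sense of [7], of each population game, whereas stability is assumed for the social game. A separable concave potential causes no difficulty. When an intersection strategy interacts with two cliques, however, the potential has to be shared between them, and it is not clear that both shares can be concave. The same work advocates cliques that meet in a single node, merges variables that appear in common constraints, and seeks designs that change little when a link is added. Each of these choices raises the same decomposition problem.

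The quadratic case is classical. Every positive semidefinite matrix with a given sparsity graph is a sum of positive semidefinite clique matrices if and only if the graph is chordal [1,6]. Hence a graph of treewidth $k$ only requires sub-problems with $k+1$ variables, a fact widely used in large-scale optimization [16,17]. Griewank and Toint [6] posed the nonlinear problem and studied it locally, by shifting quadratic terms between the summands. Kubjas et al. [10] met the global problem in statistics, when asking whether a log-concave density in a graphical model has log-concave factors. For a given quadratic with pairwise terms, decomposability is related to walk-summability [12] and to positivity on graph covers [14]. To our knowledge, the global nonlinear problem had not been characterized.

The main contribution of this paper is such a characterization (Theorem 3). It holds for connected graphs and for linear constraints that fix no variable, and it allows the sub-problems to use arbitrary linear aggregates, such as population masses. A concave potential can always be split across an interface of one scalar, without any smoothness assumption (Theorem 1). A part of the network with no such interface carries a potential that cannot be split at all, even approximately and even with aggregates tailored to that potential (Theorem 2). Treewidth is thus replaced by the dimension of the largest block. On a ring of $N$ nodes, quadratic potentials need sub-problems with at most three variables, whereas some nonlinear potentials need all $N$. Theorems 4 and 5 describe what remains possible inside a block, for a given smooth potential and for well-conditioned potentials on planar networks of bounded degree.

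Section 2 introduces the model. Section 3 constructs the splitting over blocks, and Section 4 proves that it is the finest one. Section 5 studies the effect of links and constraints. Section 6 treats cliques that share at most one node, Section 7 treats well-conditioned potentials, and Section 8 concludes.

**Notation**

Sub-indices label strategies, and super-indices label populations or sub-problems. Vectors and matrices are written in bold. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $\mathbf A\succeq\mathbf 0$ means that $\mathbf A$ is positive semidefinite. The second derivative of $g$ in the direction $\mathbf u$ is $\nabla^2g[\mathbf u]$. For a finite convex function on an open set, derivatives are taken in the sense of distributions, so that $\nabla^2g$ is a measure with positive semidefinite values. Most proofs work with the convex function $-f$ in place of the potential $f$.

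## 2 Preliminaries

Let $\mathcal S=\{1,\dots,N\}$ be the set of strategies. It is covered by finitely many cliques $\mathcal S^p$, $p\in\mathcal P$, each with at least two elements. The graph $\mathcal G$ joins two strategies when they belong to a common clique, and $\mathbf x^p$ is the restriction of the social state $\mathbf x$ to $\mathcal S^p$. The feasible region is

$$X=\{\mathbf x\in\mathbb R^N:\ \mathbf H\mathbf x=\mathbf b,\ \ \mathbf x^p\in D^p\text{ for all }p\in\mathcal P\},$$

where the sets $D^p$ are convex. The equations $\mathbf H\mathbf x=\mathbf b$ are the *coupling constraints*, and they may be absent. The sets $D^p$ represent local requirements such as non-negativity or capacities.

**Assumption 1** *The graph $\mathcal G$ is connected.*

**Assumption 2** *The set $X$ is non-empty, its affine hull is $\{\mathbf H\mathbf x=\mathbf b\}$, and no $x_i$ is constant on $X$.*

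Both assumptions hold throughout. A *local potential* is a function of the form

$$f(\mathbf x)=\sum_{p\in\mathcal P}f^p(\mathbf x^p),\qquad \mathbf x\in X, \tag{1}$$

where the real-valued terms $f^p$ need not be concave. If they are continuously differentiable, then $\mathbf F=\nabla f$ is a potential game whose fitness functions use only neighboring strategies. This game is stable on $X$ exactly when $f$ is concave on $X$.

An *architecture* is a finite list of matrices $\mathbf L^1,\dots,\mathbf L^r$. Sub-problem $q$ observes $\mathbf L^q\mathbf x$, whose entries may be strategies, masses, or other linear aggregates. A *stable splitting* of $f$ over the architecture is an identity

$$f(\mathbf x)=\sum_{q=1}^r g^q(\mathbf L^q\mathbf x)\quad\text{on }X,\qquad g^q\text{ concave on }\mathbf L^qX. \tag{2}$$

Let $T=\ker\mathbf H$, and let $U^p$ be the span of the linear forms $\mathbf u\mapsto u_i$ on $T$, for $i\in\mathcal S^p$. For $\mathcal A\subseteq\mathcal P$, define

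$$\mathcal S^{\mathcal A}=\bigcup_{p\in\mathcal A}\mathcal S^p,\qquad U^{\mathcal A}=\sum_{p\in\mathcal A}U^p,\qquad n(\mathcal A)=\dim U^{\mathcal A}.$$

The *dimension* $n(\mathcal A)$ counts the degrees of freedom of the strategies in $\mathcal S^{\mathcal A}$. Sub-problem $q$ *observes* $\mathcal A$ if the rows of $\mathbf L^q$, restricted to $T$, span a space containing $U^{\mathcal A}$. Equivalently, $\mathbf L^q\mathbf x$ determines those strategies on $X$.

**Definition 1** *A cut of $\mathcal A$ is a partition into non-empty sets $\mathcal A_1,\mathcal A_2$ with $\dim(U^{\mathcal A_1}\cap U^{\mathcal A_2})\le1$, that is,*

$$n(\mathcal A_1)+n(\mathcal A_2)\le n(\mathcal A)+1.$$

*A non-empty set of cliques without a cut is inseparable. A block is a maximal inseparable set.*

The following elementary example, for which no priority is claimed, shows the difficulty caused by an interface of two scalars.

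**Example 2.1** Consider the cliques $\{1,2,3\}$ and $\{1,2,4\}$, which form a chordal graph. On $X=[-1,1]^4$, let

$$-f=\tfrac32(x_1^2+x_2^2)+x_3(x_1^2-x_2^2)+2x_4x_1x_2+24(x_3^2+x_4^2).$$

In $-\frac12\nabla^2f$, the submatrix for $(x_1,x_2)$ has eigenvalues at least $\frac32-\sqrt2$, and the off-diagonal submatrix has squared norm at most $2$. Since $24(\frac32-\sqrt2)>2$, the potential is strongly concave.

In any splitting of $-f$ over the two cliques, the first term is $x_3(x_1^2-x_2^2)+24x_3^2+\varphi(x_1,x_2)$ for some $\varphi$. Its convexity along the two axes, at $x_3=\pm1$, forces the Laplacian of $\varphi$ to be at least $4$. Convexity of the second term along the two diagonals, at $x_4=\pm1$, forces that Laplacian to be at most $2$. Hence no stable splitting exists. □

## 3 Splitting along cuts

Two populations that share one scalar can always be made concave by a transfer that depends on this scalar alone.

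**Lemma 1** *Let $Y_1$ and $Y_2$ be convex sets of points $(\mathbf y,t)$ and $(t,\mathbf z)$, on both of which the scalar $t$ ranges over the same interval $I$. Suppose that $h_1(\mathbf y,t)+h_2(t,\mathbf z)$ is convex on*

$$Y=\{(\mathbf y,t,\mathbf z):(\mathbf y,t)\in Y_1,\ (t,\mathbf z)\in Y_2\}.$$

*Then there is a function $\varphi:I\to\mathbb R$ such that $h_1+\varphi$ is convex on $Y_1$ and $h_2-\varphi$ is convex on $Y_2$.*

**PROOF.** Each $h_k$ is convex along segments on which $t$ is constant, because the other term can be held fixed. We may therefore assume that $I$ contains two points $a<b$, and consider only the remaining segments.

Take a triple $\tau=(t_0<t_1<t_2)$ in $I$, and write $t_1=\lambda t_0+(1-\lambda)t_2$. Let $\alpha_k(\tau)$ be the infimum of the gap

$$\lambda h_k(P)+(1-\lambda)h_k(P')-h_k(\lambda P+(1-\lambda)P')$$

over all $P,P'\in Y_k$ lying over $t_0$ and $t_2$, respectively. Any such pair in $Y_1$ combines with any such pair in $Y_2$ to give a pair in $Y$. Thus both infima are finite, and $\alpha_1+\alpha_2\ge0$. It suffices to find $\varphi$ such that, for all triples,

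$$-\alpha_1(\tau)\le\lambda\varphi(t_0)+(1-\lambda)\varphi(t_2)-\varphi(t_1)\le\alpha_2(\tau). \tag{3}$$

Let $\Gamma\subset I$ be a finite set containing $a$ and $b$. Define $\varphi$ recursively on $\Gamma$ so that the left inequality in (3) is an equality for consecutive triples. Add an affine function to obtain $\varphi(a)=\varphi(b)=0$.

On a segment of $Y_1$, consider the points that lie over $\Gamma$. The function $h_1+\varphi$ has non-negative gaps on consecutive triples of these points. Its successive slopes are then non-decreasing, so its gaps are non-negative on all their triples. The same argument applies to $h_2-\varphi$, since $\alpha_1+\alpha_2\ge0$. Consequently, (3) holds for every triple in $\Gamma$.

For $t\ne a,b$, the inequalities for the triple formed by $a,b,t$ confine $\varphi(t)$ to a compact interval that does not depend on $\Gamma$. In the product of these intervals, the conditions (3) are closed, and every finite collection of them can be satisfied. By Tychonoff's theorem, they can all be satisfied. ■

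**Theorem 1** *Every concave local potential is a sum of concave functions, each depending only on the strategies of one block.*

**PROOF.** Translate the state so that $X\subseteq T$. Call two cliques $p,q$ adjacent if $U^p\cap U^q\ne\{0\}$, and call a set of cliques *linked* if it is connected under this relation. By Assumptions 1 and 2, $\mathcal P$ is linked.

Let $T^{\mathcal A}$ be the quotient of $T$ by the common kernel of $U^{\mathcal A}$. We prove the following claim by induction on $|\mathcal A|$. Suppose that $\mathcal A$ is linked, that $Y\subseteq T^{\mathcal A}$ is a non-empty set defined by one convex constraint per clique, and that $h$ is a sum of clique terms that is convex on $Y$. Then $h$ is a sum of convex functions on projections of $Y$, each associated with an inseparable subset of $\mathcal A$.

There is nothing to prove if $\mathcal A$ is inseparable. Otherwise, take a cut $(\mathcal A_1,\mathcal A_2)$. There are adjacent cliques $p_1\in\mathcal A_1$ and $p_2\in\mathcal A_2$, and a non-zero form $t\in U^{p_1}\cap U^{p_2}$. This form spans $U^{\mathcal A_1}\cap U^{\mathcal A_2}$. If a clique $p$ is adjacent to a clique on the other side, then $t\in U^p$. All such cliques are therefore adjacent to each other, so both sides are linked.

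Complete $t$ to bases of $U^{\mathcal A_1}$ and $U^{\mathcal A_2}$. This gives coordinates $(\mathbf y,t,\mathbf z)$ on $T^{\mathcal A}$. The terms and constraints of $\mathcal A_1$ involve only $(\mathbf y,t)$, and those of $\mathcal A_2$ involve only $(t,\mathbf z)$. Add the convex constraint $t\in t(Y)$ to both $p_1$ and $p_2$. The two sides then define the projections $Y_1,Y_2$ of $Y$, and Lemma 1 applies. Absorb $\varphi$ into the term of $p_1$ and $-\varphi$ into the term of $p_2$, and apply the induction hypothesis to each side.

The theorem follows by taking $\mathcal A=\mathcal P$ and $h=-f$, because each inseparable set is contained in a block. ■

**Remark 1** *In a stable splitting, the Hessian of each function $-g^q(\mathbf L^q\mathbf x)$ lies between $\mathbf 0$ and $-\nabla^2f$ along $T$. If $f$ has a Lipschitz gradient on the relative interior of $X$, then so does every summand. The resulting population games have Lipschitz fitness functions there.* ◇

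## 4 Analysis of a block

Two ingredients are needed to show that a block cannot be divided. The first is a quadratic form with a plane of flat directions that every clique can see. For graphs, this is related to the orthogonal representations of [11]. The proof adapts the matroid intersection argument for Tutte's linking theorem [15].

We use Edmonds' theorem [4]. For two matroids on a finite set $\mathcal E$, with rank functions $r_1$ and $r_2$, the largest common independent set has size equal to the minimum of $r_1(\mathcal E_1)+r_2(\mathcal E\setminus\mathcal E_1)$ over $\mathcal E_1\subseteq\mathcal E$.

**Lemma 2** *Let $\mathcal B$ be a block of dimension $n\ge2$, and regard $U^{\mathcal B}$ as the dual of $\mathbb R^n$. There is a positive semidefinite quadratic form $Q$ on $\mathbb R^n$ with the following properties:*

*i) it is a sum of quadratic forms, each depending only on the forms in one $U^p$, $p\in\mathcal B$;*

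*ii) its null space is a plane $Z$, and the restrictions to $Z$ of the forms in each $U^p$, $p\in\mathcal B$, span the dual of $Z$.*

**PROOF.** Every $U^p$ with $p\in\mathcal B$ has dimension at least two. This is clear if $\mathcal B=\{p\}$, and otherwise a smaller dimension would give the cut $(\{p\},\mathcal B\setminus\{p\})$. In each $U^p$, choose a plane $P^p$ and a list of $2\dim U^p-1$ forms, any $\dim U^p$ of which are a basis. Let $\mathcal E$ be the disjoint union of these lists, and fix $o\in\mathcal B$.

We claim that, for each $p\in\mathcal B$, some $n-2$ members of $\mathcal E$ are a basis of $U^{\mathcal B}$ both modulo $P^o$ and modulo $P^p$. Given $\mathcal E_1\subseteq\mathcal E$, put

$$V_1=P^o+\operatorname{span}\mathcal E_1,\qquad V_2=P^p+\operatorname{span}(\mathcal E\setminus\mathcal E_1).$$

Each $U^q$, $q\in\mathcal B$, is contained in $V_1$ or in $V_2$. In particular, $V_1+V_2=U^{\mathcal B}$. If $U^o\subseteq V_2$ or $U^p\subseteq V_1$, then $V_1\cap V_2$ contains a plane. Otherwise, the set $\{q:U^q\subseteq V_1\}$ contains $o$ and omits $p$. It does not define a cut, so again $\dim(V_1\cap V_2)\ge2$. Therefore

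$$(\dim V_1-2)+(\dim V_2-2)\ge n-2,$$

and Edmonds' theorem proves the claim.

Let the two rows of $\mathbf A^p$ be a basis of $P^p$. Write $\mathbf A=\mathbf A^o$ and

$$\mathbf M(\mathbf w)=\mathbf A^\top\mathbf A+\sum_{\mathbf e\in\mathcal E}w_{\mathbf e}\,\mathbf e\mathbf e^\top .$$

When $\mathbf w$ is the indicator of the set given by the claim, $\mathbf M$ is positive definite. The range of $\mathbf M^{-1}\mathbf A^\top$ is then the common kernel of that set, on which $\mathbf A^p$ is injective. Hence the rational function $\det(\mathbf A^p\mathbf M(\mathbf w)^{-1}\mathbf A^\top)$ is not identically zero.

Choose positive weights for which none of these finitely many determinants vanishes. Let $Q$ be the form with matrix

$$\mathbf M-\mathbf A^\top(\mathbf A\mathbf M^{-1}\mathbf A^\top)^{-1}\mathbf A .$$

It satisfies i). It is also the squared distance, in the norm defined by $\mathbf M$, to the plane $Z=\operatorname{range}(\mathbf M^{-1}\mathbf A^\top)$. The choice of the weights gives ii). ■

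The second ingredient is a finite family of windows such that every line through the origin crosses one of them. Let $\mathcal J=\{1,\dots,n\}^2$, and write $i(j)=i$ for $j=(i,k)$. Choose distinct primes $c_j$, $j\in\mathcal J$, and put $D=1+\max_jc_j$. For $w>0$, define

$$\Omega_0=\{\mathbf y\in\mathbb R^n:|\mathbf y|_\infty<w\},$$

$$\Omega_j=\{\mathbf y:\ |\mathbf y|_\infty<D,\ \ |y_{i(j)}-c_j|<w,\ \ |y_{i(j')}-c_{j'}|>4w\text{ for all }j'\ne j\}.$$

**Lemma 3** *There is a $w\in(0,1/5]$ with the following property. For every $\mathbf d\neq\mathbf 0$, there exist $s\in\mathbb R$ and $j\in\mathcal J$ such that $\Omega_0+s\mathbf d\subseteq\Omega_j$.*

**PROOF.** For fixed $i\ne i'$, the $n^2$ ratios $c_{(i',k')}/c_{(i,k)}$ are distinct. Let $\gamma\in(0,1]$ be a lower bound on their spacing for all such $i,i'$, and set $w=\gamma/5$.

Scale $\mathbf d$ so that $d_i=|\mathbf d|_\infty=1$ for some $i$. For each $i'\ne i$, the number $d_{i'}$ is at distance less than $\gamma/2$ from at most one of the corresponding ratios. This excludes at most $n-1$ values of $k$. Take a remaining value and let $j=(i,k)$. The point $\mathbf z=c_j\mathbf d$ satisfies $z_i=c_j$, $|\mathbf z|_\infty=c_j$, and $|z_{i(j')}-c_{j'}|\ge\gamma$ for all $j'\neq j$. Thus $\Omega_0+\mathbf z\subseteq\Omega_j$. ■

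The potential constructed next is strongly curved on $\Omega_0$. In each window it is almost flat along one direction of $Z$. These directions are nearly parallel, which leaves almost no curvature for a summand that cannot distinguish $\Omega_0$ from a window. They are not exactly parallel, which preserves concavity where the slabs containing the windows cross. As in Example 2.1, the underlying fact is that symmetric matrices of order two do not form a lattice [8].

**Theorem 2** *Let $\mathcal B$ be a block of dimension $n\geq2$. There is a concave local potential $f$ with $C^\infty$ terms that depends only on the strategies of $\mathcal B$, is strongly concave in their $n$ degrees of freedom, and has the following properties:*

*i) in every stable splitting of $f$, over any architecture, some sub-problem observes $\mathcal B$;*

*ii) $f$ is not a pointwise limit on $X$ of finite sums of concave functions, each depending on fewer than $n$ linear forms.*

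**PROOF.** Fix $\mathbf x^\circ$ in the relative interior of $X$. Relabel the strategies so that $1,\dots,n\in\mathcal S^{\mathcal B}$ give a basis of $U^{\mathcal B}$. Choose a linear map $\boldsymbol\sigma:\mathbb R^n\to T$ with $(\boldsymbol\sigma\mathbf y)_i=y_i$ for $i\le n$, and write $\ell_m(\mathbf y)=(\boldsymbol\sigma\mathbf y)_m$ for $m\in\mathcal S^{\mathcal B}$. Take $\rho>0$ so small that the section

$$\mathbf y\mapsto\mathbf x^\circ+\rho\,\boldsymbol\sigma\mathbf y \tag{4}$$

maps $[-D,D]^n$ into the relative interior of $X$. Let $Q$, $Z$ and $w$ be given by Lemmas 2 and 3.

*Step 1: a certificate.* Choose $\eta\in(0,1/2)$ such that

$$2\eta^2\sum_{j\in\mathcal J}\operatorname{vol}\Omega_j<(1-4\eta^2)\operatorname{vol}\Omega_0. \tag{5}$$

Take a unit vector $\mathbf v\in Z$ and pairwise non-parallel unit vectors $\mathbf v_j\in Z$ with $|\mathbf v_j-\mathbf v|\le\eta$. For a convex function $g$ on an open convex neighborhood of $[-D,D]^n$, define

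$$\Phi(g)=2\sum_{j\in\mathcal J}\int_{\Omega_j}\nabla^2g[\mathbf v_j]+\int_{\Omega_0}\left(2\eta^2\operatorname{tr}_Z\nabla^2g-\nabla^2g[\mathbf v]\right),$$

where $\operatorname{tr}_Z$ is the trace of the restriction to $Z$. This functional is additive.

Suppose that $g$ has a constant derivative in some direction $\mathbf d\ne\mathbf 0$. Its Hessian is then invariant under translations along $\mathbf d$. Put $S(\mathbf u)=\int_{\Omega_0}\nabla^2g[\mathbf u]$. For the window given by Lemma 3,

$$S(\mathbf v)\le2S(\mathbf v_j)+2S(\mathbf v-\mathbf v_j)\le2\int_{\Omega_j}\nabla^2g[\mathbf v_j]+2\eta^2\operatorname{tr}_ZS .$$

Consequently,

$$\Phi(g)\ge0\quad\text{if }g\text{ is convex and has a constant derivative in some non-zero direction.} \tag{6}$$

*Step 2: a family of positive forms.* For each $j$, choose a clique $p(j)\in\mathcal B$ that contains the strategy $i(j)$. By Lemma 2, any quadratic form on $Z$ is the restriction of a quadratic form in the variables of any one clique. Choose a form $R_0$ of an arbitrary clique of $\mathcal B$, and forms $R_j$ of the cliques $p(j)$, such that for $\mathbf u\in Z$

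$$R_0(\mathbf u)=|\mathbf u|^2,\qquad R_j(\mathbf u)=\Lambda\operatorname{dist}(\mathbf u,\mathbb R\mathbf v_j)^2-(1-\eta^2)|\mathbf u|^2 .$$

Consider $R_0+\sum_jt_jR_j$ on $Z$, with $\mathbf t\in\{0,1\}^{\mathcal J}$. If at most one $t_j$ equals one, this form is at least $\eta^2|\mathbf u|^2$. If two or more do, it is positive definite for large $\Lambda$, because the $\mathbf v_j$ are not parallel. Fix such a $\Lambda$.

The form $Q$ is positive semidefinite with null space $Z$. Hence there are $K,c>0$ such that

$$KQ(\mathbf u)+R_0(\mathbf u)+\sum_jt_jR_j(\mathbf u)\ge c|\mathbf u|^2\qquad\text{for all }\mathbf u\in\mathbb R^n \tag{7}$$

at each of these finitely many $\mathbf t$. The left side is affine in $\mathbf t$, so (7) holds on $[0,1]^{\mathcal J}$.

*Step 3: the potential.* Let $D'$ exceed by one the maximum of all $|\ell_m|$ on $[-D,D]^n$. Take smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ as follows. The function $\chi$ equals one on $[-2w,2w]$ and vanishes outside $(-3w,3w)$. The function $\zeta$ equals one on $[-D',D']$ and vanishes outside $(-D'-1,D'+1)$. Set

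$$t_j(\mathbf y)=\chi(y_{i(j)}-c_j)\prod_{m\in\mathcal S^{p(j)}}\zeta(\ell_m(\mathbf y)).$$

For $m\in\mathcal S^{\mathcal B}$, define the transition set

$$E_m=\{s:D'\le|s|\le D'+1\}\ \cup\bigcup_{j:\,i(j)=m}\{s:2w\le|s-c_j|\le3w\}.$$

Choose a smooth function $\omega_m$ with $0\le\omega_m''\le1$, such that $\omega_m''=1$ on $E_m$ and $\omega_m''=0$ at distance at least $w/2$ from $E_m$. Define

$$h(\mathbf y)=\frac12\Big(KQ(\mathbf y)+R_0(\mathbf y)+\sum_jt_j(\mathbf y)R_j(\mathbf y)\Big)+K'\sum_{m\in\mathcal S^{\mathcal B}}\omega_m(\ell_m(\mathbf y)).$$

This is a sum of smooth clique terms.

Let $\mathcal M(\mathbf y)=\{m:\ell_m(\mathbf y)\in E_m\}$. The derivatives of a factor of $t_j$ vanish unless its strategy belongs to $\mathcal M(\mathbf y)$. Moreover, $R_j$ and its gradient are bounded on the support of $t_j$. By (7), there is a constant $C$, independent of $\mathbf y$ and $K'$, such that

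$$\nabla^2h(\mathbf y)[\mathbf u]\ge c|\mathbf u|^2-C|\mathbf u|\sum_{m\in\mathcal M(\mathbf y)}|\ell_m(\mathbf u)|+K'\sum_{m\in\mathcal M(\mathbf y)}\ell_m(\mathbf u)^2 .$$

For $K'\ge NC^2/(2c)$, the right side is at least $c|\mathbf u|^2/2$. Thus $h$ is strongly convex on $\mathbb R^n$.

On $\Omega_0$, the Hessian form of $h$ is $KQ+R_0$. On $\Omega_j$ it is $KQ+R_0+R_j$, which takes the value $\eta^2$ at $\mathbf v_j$. Therefore, by (5),

$$\Phi(h)=2\eta^2\sum_j\operatorname{vol}\Omega_j+(4\eta^2-1)\operatorname{vol}\Omega_0<0. \tag{8}$$

Let $f(\mathbf x)=-h(\mathbf y)$, where $y_i=(x_i-x_i^\circ)/\rho$ for $i\le n$. On $X$ we have $\ell_m(\mathbf y)=(x_m-x_m^\circ)/\rho$, so $f$ is a concave local potential.

*Step 4: proof of i).* Suppose that (2) holds and that no sub-problem observes $\mathcal B$. Put $G^q(\mathbf x)=-g^q(\mathbf L^q\mathbf x)$, and let $T_0\subseteq T$ be the common kernel of $U^{\mathcal B}$.

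For $\mathbf u\in T_0$, the non-negative measures $\nabla^2G^q[\mathbf u]$ add up to $-\nabla^2f[\mathbf u]=0$, so each vanishes. By positive semidefiniteness, the mixed derivatives involving $\mathbf u$ vanish as well. Hence $G^q$ has a constant derivative in the direction $\mathbf u$ on the relative interior of $X$.

Since $q$ does not observe $\mathcal B$, there is a vector $\mathbf u^q\in T\setminus T_0$ with $\mathbf L^q\mathbf u^q=\mathbf 0$. Write $\mathbf u^q=\boldsymbol\sigma\mathbf d+\mathbf u$, with $\mathbf d\ne\mathbf 0$ and $\mathbf u\in T_0$. The restriction of $G^q$ to the section (4) then has a constant derivative in the direction $\mathbf d$. These restrictions add up to $h$, so (6) contradicts (8).

*Step 5: proof of ii).* A function of fewer than $n$ linear forms is constant in some direction of the section (4). If ii) failed, $h$ would be a pointwise limit, on a neighborhood of $[-D,D]^n$, of convex functions $h_k$ with $\Phi(h_k)\ge0$.

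Pointwise convergence of convex functions on an open set is locally uniform. The non-negative measures $\nabla^2h_k[\mathbf u]$ therefore converge vaguely to the absolutely continuous measure $\nabla^2h[\mathbf u]$. The sets $\Omega_0$ and $\Omega_j$ lie in $[-D,D]^n$ and have boundaries of volume zero. Thus $\Phi(h_k)\to\Phi(h)$, contradicting (8). ■

**Remark 2** *Strong convexity and (8) persist under small $C^2$ perturbations of the clique terms. If $X$ is bounded, the potential in Theorem 2 can therefore be chosen to be a polynomial.* ◇

The two theorems together determine all architectures that work for every potential.

**Theorem 3** *Under Assumptions 1 and 2, every concave local potential has a stable splitting over a given architecture if and only if each block is observed by some sub-problem.*

*Moreover, let $k$ be the smallest integer such that every concave local potential is a finite sum of concave functions of at most $k$ linear forms each, where the forms may depend on the potential. Then $k$ is the largest dimension of a block.*

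**PROOF.** If sub-problem $q$ observes $\mathcal B$, the strategies of $\mathcal B$ are affine functions of $\mathbf L^q\mathbf x$ on $X$. Theorem 1 then gives sufficiency, as well as the upper bound on $k$. Theorem 2 gives necessity and the lower bound for blocks of dimension at least two.

For a block of dimension one, take $f=-x_i^2$ with $i\in\mathcal S^{\mathcal B}$. If no sub-problem observed the block, the argument of Step 4 would make every summand affine on a segment along which $x_i$ varies, which is impossible. ■

## 5 Changes in the graph and in the constraints

### 5.1 Problems without coupling constraints

The biconnected components of $\mathcal G$ are its bridges and its maximal 2-connected subgraphs. A *block graph* is a graph in which all these components are complete.

**Corollary 1** *Without coupling constraints, the strategy sets of the blocks are the vertex sets of the biconnected components of $\mathcal G$. In particular, suppose that the populations are the maximal cliques of $\mathcal G$. Then every concave local potential has a stable splitting over them if and only if $\mathcal G$ is a block graph.*

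**PROOF.** Here $n(\mathcal A)=|\mathcal S^{\mathcal A}|$, so a cut is a partition whose sides share at most one strategy. Each clique lies in exactly one biconnected component. A set containing cliques of different components has a cut, obtained from an articulation node that separates them.

Conversely, consider all the cliques of one component. In a cut of this set, each side would contain an unshared strategy. The component would then be disconnected or have an articulation node, which is impossible. The last statement follows from Theorem 3. ■

**Example 5.1.1** On a path with $N$ nodes, every concave local potential splits into concave functions of two neighboring variables. Adding one link between the end nodes produces a ring, which is a single block. The required dimension of the sub-problems jumps from $2$ to $N$. It is also $N$ for the chain of triangles $\{i,i+1,i+2\}$, although this graph is chordal and has treewidth two. □

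The same characterization settles, for positive densities on connected graphs, the factorization question discussed in [10].

**Corollary 2** *Let $\mathcal G$ be connected. Every positive log-concave density on $\mathbb R^N$ that factorizes over the maximal cliques of $\mathcal G$ has a factorization with log-concave clique factors if and only if $\mathcal G$ is a block graph.*

**PROOF.** For a block graph, apply Corollary 1 to the logarithm of the density. Otherwise, take the potential of Theorem 2 on a biconnected component that is not complete, and subtract $x_i^2$ for each strategy outside that component. Its exponential is integrable. Fixing the outside strategies in a log-concave factorization would split the potential over proper subsets of the component, contrary to Theorem 2. ■

### 5.2 Problems with a social mass constraint

Stability of a population game requires concavity only along the simplex. This weaker hypothesis changes the answer, even on a tree.

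**Corollary 3** *Let $N\ge3$ and $X=\{\mathbf x\in\mathbb R^N_+:\sum_ix_i=m\}$, with $m>0$. For every connected family of cliques, there is a smooth, strictly stable game with a local potential that is not a limit of sums of concave functions of at most $N-2$ linear forms.*

**PROOF.** In this case $n(\mathcal A)=\min\{|\mathcal S^{\mathcal A}|,N-1\}$. Consider a partition of $\mathcal P$ into two non-empty sets. Their strategy sets intersect, because $\mathcal G$ is connected. If both strategy sets are proper subsets of $\mathcal S$, the two dimensions add up to at least $N+1$. If one equals $\mathcal S$, the dimensions add up to at least $(N-1)+2$. Since $n(\mathcal P)=N-1$, there is no cut. Theorem 2 applies with $\mathcal B=\mathcal P$. ■

**Remark 3** *These games have a potential, local fitness functions, and a Jacobian that is negative definite on the tangent space. They thus satisfy Assumptions 1, 2 and 4 of [2]. Those assumptions alone do not provide sub-problems that remain concave when their masses vary. If the potential is concave on the whole orthant and the populations are the maximal cliques of a block graph, Corollary 1 does provide them, whatever coupling constraints are imposed afterwards.* ◇

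## 6 Cliques that share at most one node

Cliques that meet in single nodes can still form cycles. Some potentials then split over the cliques and others do not. This section gives an exact criterion for a given potential.

A *$k$-fold replica* of the society is defined by a permutation $\pi_i^p$ of $\{1,\dots,k\}$ for each $p\in\mathcal P$ and $i\in\mathcal S^p$. Its strategies are the pairs $(i,j)$, each with the same range as $x_i$. Its population $(p,j)$ consists of the strategies $(i,\pi_i^p(j))$, $i\in\mathcal S^p$, and contributes the term $f^p$ to the potential. A replica is a finite graph cover, in which every population has the same immediate surroundings as in the original society. Covers were used for quadratic functions with pairwise terms in [14].

**Theorem 4** *Suppose that there are no coupling constraints, that $X$ is a product of compact intervals $I_i$, that any two cliques share at most one node, and that the terms $f^p$ are $C^2$. Then $f$ has a stable splitting over the cliques if and only if every finite replica has a concave potential.*

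**PROOF.** Suppose that $f=\sum_pg^p$ with concave $g^p$. For distinct $i,i'\in\mathcal S^p$, no other clique contains both strategies. Taking mixed differences in $\sum_q(g^q-f^q)=0$ therefore shows that

$$g^p-f^p=\sum_{i\in\mathcal S^p}\varphi_i^p(x_i),$$

where $\sum_p\varphi_i^p$ is constant for each $i$. Each copy of $i$ belongs to exactly one copy of each clique containing $i$. The replica potentials built from the $f^p$ and from the $g^p$ thus differ by a constant, and the latter is concave.

For the converse, let $\mathbf A^p=-\nabla^2f^p$, and choose non-empty finite grids $\Gamma_i\subset I_i$. We first show that there are numbers $c_i^p(t)$, for $t\in\Gamma_i$, such that

$$\sum_{p:\,i\in\mathcal S^p}c_i^p(t)=0,\qquad \mathbf A^p(\mathbf x^p)+\operatorname{diag}\big(c_i^p(x_i)\big)\succeq\mathbf 0\ \text{ at all grid points}. \tag{9}$$

*Step 1: a dual witness.* Consider families of symmetric matrices indexed by $p$ and by the grid point $\mathbf x^p$. The diagonal families satisfying the first condition in (9) form a subspace. It meets the product of the positive semidefinite cones only at zero, so its sum with that product is closed.

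If (9) has no solution, separation gives a positive semidefinite family that is orthogonal to the subspace and has a negative inner product with the family $\mathbf A^p(\mathbf x^p)$. Decomposing it into matrices of rank one gives a finite list of *items* $(p,\mathbf x^p,\mathbf v)$ such that

$$E:=\sum_{\text{items}}\mathbf v^\top\mathbf A^p(\mathbf x^p)\mathbf v<0,\qquad \sum_{\text{items of }p\text{ with }x_i=t}v_i^2=m_i(t), \tag{10}$$

where $m_i(t)$ is the same for all cliques containing $i$. Replacing each $\mathbf v$ by the two vectors $\pm\mathbf v/\sqrt2$, we may assume that the list is symmetric under a change of sign. The first sum in (10) is called the *energy* of a list.

To assemble items into a replica, the values of $v_i$ must match across cliques, whereas (10) only matches sums of squares. This is achieved by using many scales.

*Step 2: matching the non-zero values.* Take a rational $\theta\in(1,2)$. Round each non-zero $|v_i|$ down to an integer power of $\theta$, keeping its sign, and let the integer $a$ bound the absolute values of the exponents. The sums in (10) change by $O(\theta-1)$. All implied constants below depend only on the original list, the grids and $f$.

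Form a new list with $K\theta^{2j}$ copies of $(p,\mathbf x^p,\theta^{-j}\mathbf v)$ for each rounded item and each $0\le j<J$. Here $K$ is chosen so that all multiplicities are integers. The energy of this list is $KJ(E+O(\theta-1))$.

Let $n_i^p(t,s)$ count its items of population $p$ with $(x_i,v_i)=(t,s)$. Take $s=\pm\theta^{-l}$. A rounded item with $x_i=t$ and $v_i=\pm\theta^{e}$, of the same sign as $s$, contributes $Kv_i^2$ to $s^2n_i^p(t,s)$ if $0\le e+l<J$, and nothing otherwise. Hence

$$s^2n_i^p(t,s)=K\left(\tfrac12m_i(t)+O(\theta-1)\right)\qquad\text{for }a\le l<J-a.$$

At most $4a$ other values of $l$ occur, and for them $s^2n_i^p(t,s)=O(K)$.

For each $i$, $t$ and $s\ne0$, raise all counts $n_i^p(t,s)$ to their maximum over $p$. To do so, add items at grid points with $x_i=t$ whose vector has the single non-zero entry $v_i=s$. Such an item changes no other count with a non-zero value, and has energy $O(s^2)$. The total energy becomes at most

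$$KJ\big(E+O(\theta-1)\big)+O(Ka).$$

It is negative if $\theta$ is first chosen close to one and $J$ is then chosen large.

*Step 3: the replica.* For $s\neq0$, the counts now have common values $n_i(t,s)$. Choose a large $k$ and integers $n_i(t,0)\ge\max_pn_i^p(t,0)$ such that $\sum_{t,s}n_i(t,s)=k$ for every $i$. For a fixed $p$, every $i\in\mathcal S^p$ has the same total deficit, namely $k$ minus the number of items of $p$. The deficits can therefore be filled by items with $\mathbf v=\mathbf 0$, which have zero energy.

Label the $k$ copies of strategy $i$ by the pairs $(t,s)$, with multiplicities $n_i(t,s)$. Number the $k$ items of each population, and choose the permutations $\pi_i^p$ so that the labels match. The labels define a state and a direction in this replica. The second derivative of its potential at that state and in that direction is minus the energy, which is positive. This contradicts concavity and proves (9).

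*Step 4: refinement of the grids.* The numbers $c_i^p(t)$ are bounded below by a constant independent of the grids. Since they add up to zero over $p$, they are uniformly bounded. Extend them to $I_i$ by using a nearest grid point. Let $\varphi_i^p$ be their second antiderivatives, with value and slope zero at the left end of $I_i$. Then $\sum_p\varphi_i^p=0$.

By uniform continuity of $\mathbf A^p$, the functions

$$-f^p+\sum_{i\in\mathcal S^p}\varphi_i^p+\varepsilon|\mathbf x^p|^2$$

are convex, where $\varepsilon\to0$ as the grids are refined. The Arzelà–Ascoli theorem gives uniform limits of the $\varphi_i^p$ along a subsequence. With these limits, $g^p=f^p-\sum_i\varphi_i^p$ is a stable splitting. ■

**Remark 4** *Consider any sufficient test of concavity that attaches data to nodes and cliques, and that checks only conditions within each clique or among the cliques at each node. The data can be copied to any replica, which then passes the same test. In the setting of Theorem 4, such a test can succeed only if a stable splitting exists.* ◇

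## 7 Well-conditioned potentials

Theorem 2 places no bound on the condition number. On planar networks of bounded degree, such a bound restores sub-problems whose size is independent of $N$.

We use the following theorem [9,5]. There is an absolute constant $C_0\geq1$ such that, for every planar graph and every $R\ge1$, there is a random partition of the nodes with two properties. Any two nodes in the same part are at graph distance at most $R$, and each edge joins different parts with probability at most $C_0/R$.

**Theorem 5** *Suppose that there are no coupling constraints, that $X$ is a product of intervals, and that $\mathcal G$ is planar with maximum degree $\nu$. Let $f$ be a $C^2$ local potential with $\mu\mathbf I\preceq-\nabla^2f\preceq\kappa\mu\mathbf I$ on $X$, where $\mu>0$. Then $f$ has a stable splitting over the balls of $\mathcal G$ of radius $R=2C_0\nu4^\nu\kappa$.*

**PROOF.** The function $h=-f-\frac\mu2|\mathbf x|^2$ is convex. Fix $\mathbf x^\circ\in X$. For $A\subseteq\mathcal S$, let $h_A$ be the convex function obtained by freezing the strategies outside $A$ at $\mathbf x^\circ$. As in the usual proof of the Hammersley–Clifford theorem, Möbius inversion gives

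$$h_A=\sum_{B\subseteq A}u_B,\qquad u_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}h_A .$$

By (1), $u_B$ vanishes unless $B$ is contained in a clique. For such a set, $|B|\le\nu+1$ and $\|\nabla^2u_B\|\le2^{\nu+1}\kappa\mu$.

Take the random partition above. Let $\alpha_A$ be the probability that $A$ is a part, and let $\beta_B$ be the probability that $B$ meets more than one part. Averaging over the partition gives

$$h=\sum_A\alpha_Ah_A+\sum_{|B|\ge2}\beta_Bu_B+\text{constant}.$$

If $B$ is contained in a clique, then $\beta_B\le\nu C_0/R$, so $\|\beta_B\nabla^2u_B\|\le2^{-\nu}\mu$. Therefore

$$\beta_Bu_B+2^{-\nu}\frac\mu2\sum_{i\in B}x_i^2$$

is convex. Each strategy belongs to at most $2^\nu$ such sets, so the term $\frac\mu2|\mathbf x|^2$ supplies all these corrections and leaves a separable convex remainder. Every resulting summand of $-f$ is convex and depends only on a ball of radius $R$. ■

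**Example 7.1** The radius must grow with $\kappa$. On a ring, let $\lambda=2-2\cos(\pi/N)$ and

$$-f=\sum_{i<N}(x_i-x_{i+1})^2+(x_N+x_1)^2-\frac\lambda2|\mathbf x|^2 .$$

The sum of the edge terms has eigenvalues in $[\lambda,4]$, so one can take $\kappa=8/\lambda=O(N^2)$. Define a symmetric matrix $\mathbf M$ by $M_{ij}=-1$ if every shortest path from $i$ to $j$ uses the edge $\{N,1\}$, and $M_{ij}=1$ otherwise. Its restriction to any arc with fewer than $N/2$ edges is positive semidefinite. A stable splitting over such arcs would give $\langle\mathbf M,-\nabla^2f\rangle\ge0$, but this inner product equals $-N\lambda$. Hence a radius of order $\sqrt\kappa$ is necessary in the worst case. □

## 8 Concluding remarks

For connected societies with linear constraints that fix no strategy, the blocks are exactly the units into which all concave local potentials can be split. An interface of one scalar can always be handled by a transfer. Inside a block, no choice of smaller populations or linear aggregates works for all potentials. This gives a structural reason to prefer cliques that meet in single nodes. It also shows that one additional link or one mass constraint can make the whole society indivisible.

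Three questions are not settled here. The optimal radius in Theorem 5 lies between the orders $\sqrt\kappa$ and $\kappa$. Theorem 3 does not cover disconnected interaction graphs whose components are coupled only by constraints. Finally, the sub-problems considered here are functions of linear aggregates of the state. Formulations with additional decision variables that are optimized out form a larger class, to which Theorem 2 does not apply.
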